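\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\size}{size}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gt}{\textsc{Generalized Thiele}}

\title{A Polynomial-Time Algorithm for Thiele Voting Rules\\ on Interval Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study winner determination under Thiele rules, such as Proportional Approval Voting (PAV), in structured approval elections.
Polynomial-time algorithms are known for the Voter Interval domain, for the larger domain of linearly consistent profiles and, by a different method, for profiles in which no candidate has more than two supporters.
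We introduce the Interval Network domain, which strictly contains all three.
Its profiles can be split into groups of candidates such that each group has an interval structure and shares at most two distinct ballots, located at its two ends, with the rest of the election.
For example, voters may be placed along the edges of an arbitrary loopless multigraph, with each candidate approved by an interval of one edge, possibly including its endpoints.
We first show that winning committees of consecutive sizes are related by an augmenting path, and that the optimal score is concave in the committee size.
We then give a polynomial-time algorithm for all Thiele rules on this domain, allowing each voter her own non-negative, non-increasing weights.
The domain is recognizable in polynomial time, so no decomposition has to be supplied.
In contrast, PAV is NP-hard when voters form a tree with three leaves and candidates are approved by arbitrary subtrees.
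\end{abstract}

\section{Introduction}

In an approval-based committee election, every voter names the candidates she accepts, and a voting rule selects $k$ candidates~\cite{LS23}.
Thiele rules maximize the total satisfaction of the voters, where additional representatives bring diminishing returns.
They include Proportional Approval Voting (PAV) and the Chamberlin--Courant rule (CC).
Both are NP-hard to compute, even if each candidate has only three supporters~\cite{AGG15,SFL16}.

This hardness has prompted a search for tractable domains.
In the \emph{Candidate Interval} (CI) domain, ballots are intervals in an order of the candidates.
In the \emph{Voter Interval} (VI) domain, sets of supporters are intervals in an order of the voters~\cite{EL15}.
Peters~\cite{Pet18} solved all Thiele rules on CI by a linear program.
For VI, Lassota and Sornat~\cite{LS26} gave an FPT algorithm parameterized by $\Delta_C+\Delta_V$, where $\Delta_C$ is the largest number of supporters of a candidate and $\Delta_V$ is the largest ballot size.
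Manurangsi and Sornat~\cite{MS26} and Avramidis et al.~\cite{ALSV26} then obtained polynomial time.
The latter authors proved that Peters' linear program has an integral optimum on all \emph{linearly consistent} (LC) profiles, which include the CI, VI and Voter-Candidate Interval profiles.

A second tractable case is $\Delta_C\le2$, which Lassota and Sornat solved by generalized matching~\cite{LS26}.
The two cases rest on different properties.
The linear program has an integrality gap when $\Delta_C=2$, while the matching formulation needs each candidate to occur in just two constraints.
Yet the cases have a natural common generalization.
Suppose that voters live along the roads of a network and that each candidate appeals to a stretch of one road, possibly including the junctions at its ends.
A single road gives the VI domain.
A network with voters only at the junctions gives $\Delta_C\le2$.

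We show that Thiele rules are tractable on every such network.
More generally, we treat the \emph{Interval Network} (IN) domain, in which roads are replaced by \emph{strips}.
A strip is a set of candidates with two properties.
First, at most two distinct ballots, its \emph{ends}, contain candidates both inside and outside it.
Second, any of its candidates with pairwise incomparable sets of supporters can be ordered so that all ballots are intervals, one end being a prefix and the other a suffix.

\paragraph{Structural Results.}
We summarize a strip by a table.
It records the best score inside the strip, given the number of seats and the representation promised to the two ends.
We show that this table is discretely concave.
Consequently, the difference between two solutions splits into paths and cycles, each changing the number of seats by at most one.
It follows that the optimal score on IN is concave in $k$ (Theorem~\ref{thm:concave}), which extends a theorem of~\cite{MS26} for VI.
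It also follows that one augmenting path leads from an optimal choice of table entries for $k$ seats to an optimal choice for $k+1$ seats (Theorem~\ref{thm:augment}).

\paragraph{Algorithmic Results.}
Our main result is a polynomial-time algorithm for Thiele rules on IN, with individual non-negative, non-increasing weights (Theorem~\ref{thm:main}).
It takes only the election as input, because we can find a partition into strips whenever one exists (Theorem~\ref{thm:recognize}).
It needs no bound on $\Delta_C$, $\Delta_V$ or the treewidth of the network.
The polynomial-time solvability of the VI, LC and $\Delta_C\le2$ cases~\cite{MS26,ALSV26,LS26} is recovered as a special case.
If sets of supporters may spread across a junction, then PAV is NP-hard already for three roads meeting at one point (Theorem~\ref{thm:hard}).

\paragraph{Structure of the Paper.}
Section~\ref{sec:prelim} defines the problem and the domain.
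Section~\ref{sec:structure} proves the structural results, and Section~\ref{sec:algo} turns them into algorithms.
Section~\ref{sec:hard} examines relaxations of the domain.

\subsection{Related Work}

The closest works are~\cite{LS26,MS26,ALSV26}, and we use an idea from each.
From Avramidis et al.\ we take the shifting of fractional weight towards dominating candidates.
Lemma~\ref{lem:table} is their argument with two additional constraints.
From Manurangsi and Sornat we take the splitting of an ordered family into its odd and even members.
From Lassota and Sornat we take the device of enforcing the committee size through the total number of represented approvals.

Tree-based approval domains were studied by Yang~\cite{Yan19}, and Avramidis et al.\ prove NP-hardness for a tree version of the Voter-Candidate Interval domain.
Circular candidate orders are also tractable~\cite{PL20}.
That extension of CI goes in a different direction, and we do not claim to cover it.

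\paragraph{Compositions of Strips.}
Our domain is modeled on the strip compositions of Chudnovsky and Seymour~\cite{CS12}.
Weighted stable set in such graphs reduces to matching by replacing each strip with a gadget~\cite{OPS08,FOS14}.
A stable set uses an end of a strip at most once.
In our problem an end may be represented many times, and there is a global cardinality constraint.
Our gadget therefore describes a strip only near a current solution.
Guessing two exceptional places and solving a matching problem elsewhere is a strategy known from general factors~\cite{DP17,Kob22}.

\paragraph{Discrete Convexity.}
The inequality in Lemma~\ref{lem:midpoint} characterizes $\mathrm{L}^\natural$-concave functions~\cite{Mur03}.
Its consequence, Lemma~\ref{lem:exchange}, is a version of the parallelogram inequality~\cite{MMTT20}.
We include a proof of the form we need.

\section{Preliminaries}\label{sec:prelim}

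An election has a set $C$ of $m$ candidates, a set $V$ of $n$ voters with ballots $A_v\subseteq C$, and a committee size $k\le m$.
The supporters of $c$ are $V_c=\{v: c\in A_v\}$.
We write $[m]=\{1,\dots,m\}$.

In \gt{}~\cite{SVX22}, each voter $v$ has rational weights $w^v_1\ge\dots\ge w^v_m\ge0$, given in binary.
The function $f_v(j)=w^v_1+\dots+w^v_j$ is non-decreasing and concave.
The task is to find a set $W$ of $k$ candidates maximizing the score $\sum_v f_v(|A_v\cap W|)$.
We denote the maximum by $\opt(k)$.
PAV has $w^v_j=1/j$, and CC has $w^v=(1,0,\dots,0)$.
We discard empty ballots and merge voters with equal ballots by adding their weights.
This changes no score.

A set $X\subseteq C$ is an \emph{antichain} if $V_c\not\subseteq V_d$ for all distinct $c,d\in X$.
A set $X$ \emph{is CI} if it has an order in which every ballot meets $X$ in an interval.
Intervals, prefixes and suffixes may be empty.
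In polynomial time one can find such an order or report that none exists~\cite{BL76}.

A voter $v$ is \emph{inner} for $D\subseteq C$ if $\emptyset\ne A_v\subseteq D$.
The \emph{boundary} $\partial D$ consists of the voters who approve candidates both in $D$ and outside $D$.
If $|\partial D|\le2$, we pad $\partial D$ to two distinct voters $\ell,r$, using dummy voters with empty ballots and zero weights.
We call $\ell$ and $r$ the \emph{ends} of $D$.

\begin{definition}[Interval Network]\label{def:in}
A non-empty set $D\subseteq C$ with $|\partial D|\le2$ and ends $\ell,r$ is a \emph{strip} if every antichain $X\subseteq D$ has an order in which every ballot meets $X$ in an interval, $A_\ell$ meets $X$ in a prefix, and $A_r$ meets $X$ in a suffix.
A profile is an \emph{Interval Network} (IN) if $C$ can be partitioned into strips.
\end{definition}

The definition is symmetric in $\ell$ and $r$, since orders can be reversed.

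\begin{proposition}\label{prop:examples}
The following profiles are IN:
\begin{enumerate}
\item[(i)] profiles in which every antichain is CI, and in particular all LC profiles;
\item[(ii)] profiles with $\Delta_C\le2$;
\item[(iii)] profiles whose voters are the vertices of a subdivision of a loopless multigraph, and in which each $V_c$ is a subpath of one subdivided edge, endpoints included.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i), $C$ is a strip with empty boundary.
The LC domain is closed under deleting candidates, and an LC profile without strict containments between sets of supporters is CI~\cite[Lemma~2]{ALSV26}.
In (ii), every singleton is a strip.

In (iii), assign each candidate to a subdivided edge containing its supporters.
The boundary of each resulting group consists of endpoints of that edge.
Sorting an antichain of subpaths by their first vertices also sorts it by their last vertices.
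In this order every voter approves an interval, the first vertex of the edge approves a prefix, and the last approves a suffix.
\end{proof}

Figure~\ref{fig:example} shows an IN profile that belongs to neither (i) nor (ii).

\begin{figure}[ht]
\centering
\begin{tabular}{c|ccc|c|c|c}
 & $c_1$ & $c_2$ & $c_3$ & $c_4$ & $c_5$ & $c_6$\\ \hline
$v_1$ & \checkmark & & & & \checkmark & \checkmark\\
$v_2$ & \checkmark & \checkmark & & & & \\
$v_3$ & \checkmark & & \checkmark & & & \\
$v_4$ & & & \checkmark & \checkmark & & \checkmark\\
$v_5$ & & & & \checkmark & \checkmark &
\end{tabular}
\caption{A profile with four strips. The strip $\{c_1,c_2,c_3\}$ has ends $v_1$ and $v_4$. Candidate $c_1$ has three supporters, and the antichain $\{c_1,c_3,c_4,c_5\}$ is not CI.}
\label{fig:example}
\end{figure}

\section{Structure of Winning Committees}\label{sec:structure}

We first study one strip and then combine exchanges in different strips.

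\subsection{Committees within a Strip}

Fix a strip $D$ with ends $\ell,r$.
For integers $a,b,t\ge0$, define its \emph{table} by
\[
F(a,b,t)=\max\Big\{\sum_{v\text{ inner for }D}f_v(|A_v\cap W|)\;:\;W\subseteq D,\ |A_\ell\cap W|\ge a,\ |A_r\cap W|\ge b,\ |W|=t\Big\}.
\]
We put $F=-\infty$ if no such $W$ exists or if an argument is negative.
Thus $F$ is finite only if $0\le a,b\le t\le|D|$.

\begin{lemma}\label{lem:table}
The table $F$, with a set attaining each finite entry, can be computed in polynomial time.
\end{lemma}
\begin{proof}
Interpolate each $f_v$ linearly between integers.
For $\xi\in[0,1]^D$, write $\xi(B)=\sum_{c\in B\cap D}\xi_c$.
By linear programming, maximize $\sum_{v\text{ inner}}f_v(\xi(A_v))$ subject to $\xi(A_\ell)\ge a$, $\xi(A_r)\ge b$ and $\xi(D)=t$.
If this is infeasible, the entry is $-\infty$.

Otherwise, while two distinct candidates $c,d$ have fractional values and $V_d\subseteq V_c$, move weight from $d$ to $c$ until one value is integral.
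No $\xi(A_v)$ decreases, so $\xi$ stays optimal.
After at most $|D|$ steps, the fractional candidates form an antichain.
Take a CI order $c_1,c_2,\dots$ of it, and let $\sigma_j=\xi_{c_1}+\dots+\xi_{c_j}$.
For $\theta\in[0,1)$, put
\[
W_\theta=\{c:\xi_c=1\}\cup\{c_j:\lfloor\sigma_j+\theta\rfloor>\lfloor\sigma_{j-1}+\theta\rfloor\}.
\]
Let $B$ be a ballot or $D$ itself.
By telescoping, $|B\cap W_\theta|$ equals $\lfloor\xi(B)\rfloor$ or $\lceil\xi(B)\rceil$, and its mean over uniform $\theta$ is $\xi(B)$.
So every $W_\theta$ is feasible, and its mean objective value is the optimum of the linear program.
Hence $W_\theta$ attains this optimum for almost every $\theta$.
Since $W_\theta=W_0$ for all small $\theta>0$, we may return $W_0$.
\end{proof}

The concavity of $F$ appears after a change of coordinates.
Let $\varphi(a,b,t)=(a,t-b,t)$.
This linear map is its own inverse.
Put $G=F\circ\varphi$.
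For $y_1\ge0$ and $y_2\le y_3$, the value $G(y)$ is the best inner score of $y_3$ candidates, of which at least $y_1$ lie in $A_\ell$ and at most $y_2$ lie outside $A_r$.

\begin{lemma}\label{lem:midpoint}
For all $y,y'\in\Z^3$, with rounding taken coordinatewise,
\[
G(y)+G(y')\le G\big(\lceil (y+y')/2\rceil\big)+G\big(\lfloor (y+y')/2\rfloor\big).
\]
\end{lemma}
\begin{proof}
We may assume that $G(y)$ and $G(y')$ are finite and attained by $S$ and $T$.
Start with $I=S\cap T$ and $X=S\triangle T$, and write $N(B)=2|B\cap I|+|B\cap X|$.
Initially $N(B)=|B\cap S|+|B\cap T|$.
While $X$ contains distinct $c,d$ with $V_d\subseteq V_c$, remove both from $X$ and add $c$ to $I$.
This preserves $N(D)$ and decreases no $N(A_v)$.
At the end $X$ is an antichain, and
\begin{equation}\label{eq:counts}
N(A_\ell)\ge y_1+y_1',\qquad N(D\setminus A_r)\le y_2+y_2',\qquad N(D)=y_3+y_3'.
\end{equation}

Order $X$ as in Definition~\ref{def:in}.
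Let $W^+$ consist of $I$ and the members of $X$ in odd positions.
Let $W^-$ consist of $I$ and those in even positions.
Every ballot $A_v$ meets $X$ in an interval, so $|A_v\cap W^+|$ and $|A_v\cap W^-|$ differ by at most one.
Their sum is $N(A_v)\ge|A_v\cap S|+|A_v\cap T|$.
As each $f_v$ is concave and non-decreasing, the inner scores of $W^+$ and $W^-$ add up to at least $G(y)+G(y')$.

Each of the sets $B=A_\ell,\ D\setminus A_r,\ D$ meets $X$ in a prefix.
Therefore $|B\cap W^+|=\lceil N(B)/2\rceil$ and $|B\cap W^-|=\lfloor N(B)/2\rfloor$.
By~\eqref{eq:counts}, $W^+$ is feasible for the midpoint rounded up, and $W^-$ for the midpoint rounded down.
Both rounded points inherit the conditions $y_1\ge0$ and $y_2\le y_3$.
\end{proof}

Next we split the difference of two table entries into elementary steps.
The \emph{positive levels} of $\delta\in\Z^3$ are the indicator vectors of the non-empty sets $\{e:\delta_e\ge j\}$ for $j=1,2,\dots$.
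Its \emph{negative levels} are the negated indicator vectors of the non-empty sets $\{e:\delta_e\le-j\}$ for $j=1,2,\dots$.
Repeated vectors count as different levels, so the levels sum to $\delta$.

The \emph{moves} from $x$ to $x'$ are the images under $\varphi$ of the levels of $\varphi(x'-x)$.
They sum to $x'-x$.
Every move $(a,b,t)$ is one of
\[
\pm(1,1,1),\ \pm(1,-1,0),\qquad \pm(1,0,0),\ \pm(1,0,1),\ \pm(0,1,0),\ \pm(0,1,1),\qquad \pm(0,0,1).
\]
By inspection, every move satisfies
\begin{equation}\label{eq:defect}
|2t-a-b|=2-|a|-|b|.
\end{equation}
The four moves $\pm(1,1,1)$ and $\pm(1,-1,0)$ are called \emph{passes}.
They are the moves that affect both ends, and they satisfy $2t=a+b$.

The moves from $x$ to $x'$ are \emph{sign-compatible}: each non-zero coordinate of a move has the sign of the same coordinate of $x'-x$.
This is immediate for $a$ and $t$.
For $b$, note that each level of $\delta$ arises by applying one non-decreasing function to all coordinates of $\delta$.
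So its third coordinate minus its second is zero or has the sign of $\delta_3-\delta_2$.

\begin{lemma}\label{lem:exchange}
Let $F(x)$ and $F(x')$ be finite, and let $g$ be the sum of any subset of the moves from $x$ to $x'$.
Then $F(x+g)+F(x'-g)\ge F(x)+F(x')$.
\end{lemma}
\begin{proof}
Let $L$ be the set of levels of $\varphi(x'-x)$.
For $K\subseteq L$, let $\delta_K$ be the sum of $K$, and put $\psi(K)=G(\varphi(x)+\delta_K)$.

Consider $K\subseteq K'\subseteq L$ with $|K'\setminus K|\ge2$.
Number the positive levels in $K'\setminus K$ as $1,2,\dots$ by increasing $j$, and do the same for the negative ones.
Let $K^+$ contain the odd-numbered positive and the even-numbered negative levels.
Let $K^-$ contain the rest of $K'\setminus K$.
Both sets are non-empty.
The levels that are non-zero in a given coordinate form an initial segment of one of the two lists.
Hence $\delta_{K^+}=\lceil\delta_{K'\setminus K}/2\rceil$ and $\delta_{K^-}=\lfloor\delta_{K'\setminus K}/2\rfloor$, and Lemma~\ref{lem:midpoint} gives
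\begin{equation}\label{eq:split}
\psi(K)+\psi(K')\le\psi(K\cup K^+)+\psi(K\cup K^-).
\end{equation}

We claim that if $\psi$ is finite at $K$ and $K'$, then it is finite at every set between them.
We use induction on $|K'\setminus K|$; the cases $0$ and $1$ are trivial.
By~\eqref{eq:split}, $\psi$ is finite at $K\cup K^+$ and $K\cup K^-$.
By induction it is finite at $K\cup\{i\}$ for every $i\in K'\setminus K$.
Applying induction to the pairs $K\cup\{i\}\subseteq K'$ proves the claim.

Since $\psi(\emptyset)$ and $\psi(L)$ are finite, $\psi$ is finite everywhere.
The case $|K'\setminus K|=2$ of~\eqref{eq:split} now says that $\psi$ is submodular.
Thus $\psi(K)+\psi(L\setminus K)\ge\psi(\emptyset)+\psi(L)$ for all $K$, as required.
\end{proof}

The algorithm uses the following two special cases.

\begin{corollary}\label{cor:passes}
Let $x\in\Z^3$, let $q$ be a pass, and let $p$ be a pass or zero. Then
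\begin{align}
F(x+q)+F(x-q)&\le 2F(x),\label{eq:line}\\
F(x+p)+F(x+2q)&\le F(x+p+q)+F(x+q).\label{eq:mixed}
\end{align}
\end{corollary}
\begin{proof}
Inequality~\eqref{eq:line} is Lemma~\ref{lem:midpoint} with an integral midpoint.
For~\eqref{eq:mixed}, we may assume that the left side is finite.
By Lemma~\ref{lem:exchange}, it suffices to show that $\varphi(q)$ is a level of $\varphi(2q-p)$.
This is clear if $p\in\{0,q,-q\}$.
Otherwise, up to negation and a swap of the last two coordinates, $\varphi(q)=(1,0,1)$ and $\varphi(p)=\pm(1,1,0)$.
Then $\varphi(2q-p)$ is $(1,-1,2)$ or $(3,1,2)$.
These have the level $(1,0,1)$ at $j=1$ and $j=2$, respectively.
\end{proof}

\subsection{Committees across the Network}

Fix a partition of $C$ into strips $D_i$, with ends $\ell_i,r_i$ and tables $F_i$.
Let $H$ be the set of all ends, which we call \emph{junctions}.
A voter outside $H$ is inner for exactly one strip.
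A junction is an end of every strip that her ballot meets.

A \emph{configuration} $x$ assigns to each strip a triple $x_i=(a_i,b_i,t_i)$ with $F_i(x_i)$ finite.
Define
\[
\size(x)=\sum_i t_i,\qquad
\load_h(x)=\sum_{i:\,\ell_i=h}a_i+\sum_{i:\,r_i=h}b_i,\qquad
\Phi(x)=\sum_iF_i(x_i)+\sum_{h\in H}f_h(\load_h(x)).
\]
Note that $0\le\load_h(x)\le m$.
Recording the exact counts of a committee gives a configuration of the same size whose value $\Phi$ is at least the committee's score.
Conversely, the union of sets attaining the entries $F_i(x_i)$ has $\size(x)$ members and score at least $\Phi(x)$.
So the largest value of a configuration of size $k$ is $\opt(k)$.
We call a configuration of this value \emph{optimal}; it yields a winning committee.

Given configurations $x,x'$, collect the moves from $x_i$ to $x'_i$ over all strips.
A move $(a,b,t)$ of strip $i$ has a \emph{stub} of sign $a$ at $\ell_i$ if $a\ne0$, and a stub of sign $b$ at $r_i$ if $b\ne0$.
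A \emph{pairing} matches, at each junction, as many positive stubs with negative stubs as possible.
It defines a multigraph of maximum degree at most two, with moves as vertices and pairs as edges.
We call its components \emph{chains}.
For a chain $Z$, let $g_Z$ be the stripwise sum of its moves, and let $\size(Z)$ be the sum of their third coordinates.

\begin{lemma}\label{lem:chain}
For every pairing and every chain $Z$:
\begin{enumerate}
\item[(i)] $x+g_Z$ and $x'-g_Z$ are configurations, and $\Phi(x+g_Z)+\Phi(x'-g_Z)\ge\Phi(x)+\Phi(x')$;
\item[(ii)] all but at most two moves of $Z$ are passes;
\item[(iii)] $|\size(Z)|\le1$, and $\size(Z)=0$ if $Z$ is a cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:exchange} gives finiteness and the inequality in (i) for each term $F_i$.
At a junction $h$, all unpaired stubs have the same sign, and their signs sum to $\load_h(x')-\load_h(x)$.
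Paired stubs lie in the same chain and cancel.
So $g_Z$ changes the load of $h$ by a number between $0$ and $\load_h(x')-\load_h(x)$.
Concavity of $f_h$ gives the inequality for its term.

Let $\mu$ be the sum of $2-|a|-|b|$ over the moves of $Z$, and let $\nu$ be the number of unpaired stubs in $Z$.
A path has $|Z|-1$ pairs and a cycle has $|Z|$ pairs.
Hence $\mu+\nu$ equals $2$ for a path and $0$ for a cycle.
Every move other than a pass contributes at least one to $\mu$, which proves (ii).
By~\eqref{eq:defect},
\[
2\,|\size(Z)|\le\sum_{(a,b,t)\in Z}|2t-a-b|+\Big|\sum_{(a,b,t)\in Z}(a+b)\Big|\le\mu+\nu,
\]
which proves (iii).
\end{proof}

The sizes of the chains sum to $\size(x')-\size(x)$.
So if $\size(x')>\size(x)$, then every pairing has a chain with $\size(Z)=1$.

\begin{theorem}\label{thm:concave}
For \gt{} on an IN profile, $\opt(k-1)+\opt(k+1)\le2\,\opt(k)$ whenever $1\le k<m$.
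\end{theorem}
\begin{proof}
Take optimal configurations $x,x'$ of sizes $k-1,k+1$, and a chain with $\size(Z)=1$.
Both $x+g_Z$ and $x'-g_Z$ have size $k$, so Lemma~\ref{lem:chain}(i) gives the claim.
\end{proof}

The next theorem says that an additional seat can be accommodated by small changes in each strip, almost all of which are passes.

\begin{theorem}\label{thm:augment}
Let $x$ be an optimal configuration of size $k<m$.
There is an optimal configuration $x'$ of size $k+1$ such that $\|x'_i-x_i\|_\infty\le4$ for all $i$ and, for all but at most two $i$, the vector $x'_i-x_i$ is zero, a pass, or twice a pass.
\end{theorem}
\begin{proof}
Choose an optimal $x'$ of size $k+1$ minimizing $\sum_i\|x'_i-x_i\|_1$.
Take any pairing and a chain with $\size(Z)=1$.
Since $x'-g_Z$ has size $k$, we have $\Phi(x'-g_Z)\le\Phi(x)$.
By Lemma~\ref{lem:chain}(i), $x+g_Z$ is optimal for size $k+1$.
If $Z$ omitted a move, then by sign-compatibility $x+g_Z$ would be closer to $x$ than $x'$ is.
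Thus \emph{every} pairing has just one chain, and this chain is a path.

By sign-compatibility, all passes of a strip are the same vector.
Suppose that strip $i$ has three passes.
Walk along the path.
Each of these passes is traversed from its stub at $\ell_i$ to its stub at $r_i$, or in the opposite direction.
Two of them are traversed in the same direction.
Reversing the walk if needed, we find a pass $g$ and a later pass $g'$, both traversed from $\ell_i$ to $r_i$.
Their stubs at $r_i$ have the same sign, so exchanging the roles of these two stubs gives another pairing.
In it, the moves after $g$ up to and including $g'$ form a cycle.
This is a contradiction.

So each strip has at most two passes.
By Lemma~\ref{lem:chain}(ii), there are at most two other moves in total.
Both claims follow.
\end{proof}

\section{Polynomial-Time Results on Interval Networks}\label{sec:algo}

We now prove the main result.

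\begin{theorem}\label{thm:main}
\gt{} on the Interval Network domain can be solved in polynomial time.
The input need not include a partition into strips.
\end{theorem}

Section~\ref{sec:winner} solves the problem for a given partition, and Section~\ref{sec:recognize} finds a partition.

\subsection{Winner Determination for a Given Partition}\label{sec:winner}

We use the following result on generalized matching.

\begin{theorem}[Edmonds and Johnson; see~{\cite[Chapter~36]{Sch03}}]\label{thm:matching}
Let $M$ be an integer matrix in which the absolute values in each column sum to at most $2$.
For an integer vector $\beta$ and a rational vector $\gamma$, the problem $\max\{\gamma^{T}z: Mz=\beta,\ z\text{ binary}\}$ can be solved in polynomial time.
\end{theorem}

The idea is to guess the two exceptional strips of Theorem~\ref{thm:augment} and to give every other strip two \emph{layers} of passes.
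The first layer prices a single use of a pass, and the second prices its repetition.
The program may select different passes in the two layers, but Corollary~\ref{cor:passes} ensures that it never overestimates their value.

\begin{lemma}\label{lem:step}
Given the tables and an optimal configuration $x$ of size $k<m$, an optimal configuration of size $k+1$ can be found in polynomial time.
\end{lemma}
\begin{proof}
A \emph{guess} consists of a set $E$ of at most two strips and a configuration $\hat x$ with $\hat x_i=x_i$ for $i\notin E$ and $\|\hat x_i-x_i\|_\infty\le4$ for $i\in E$.
There are $O(m^2)$ guesses.
For each guess, we introduce three kinds of binary variables.
\begin{itemize}
\item For $i\notin E$, $j\in\{1,2\}$ and each pass $q$ with $F_i(x_i+jq)$ finite, the variable $z_{ijq}$ selects $q$ in layer $j$ of strip $i$.
Its profit is
\[
\pi_{ijq}=F_i(x_i+jq)-F_i(x_i+(j-1)q).
\]
By~\eqref{eq:line}, $F_i(x_i+q)$ is finite whenever $F_i(x_i+2q)$ is, so the profit is well defined.
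\item For $i\notin E$, $j\in\{1,2\}$, $h\in\{\ell_i,r_i\}$ and $\sigma\in\{-1,1\}$, the variable $u_{ijh\sigma}$ records that this layer has a stub of sign $\sigma$ at $h$.
\item For $h\in H$ and $e\in[m]$, the variables $s_{he}$ count the load of $h$.
\end{itemize}
We maximize
\[
\sum_iF_i(\hat x_i)+\sum_{i,j,q}\pi_{ijq}\,z_{ijq}+\sum_{h,e}w^h_e\,s_{he}
\]
subject to
\begin{align}
u_{ijh\sigma}&=\sum_{q\text{ with sign }\sigma\text{ at }h}z_{ijq} &&\text{for all }i,j,h,\sigma,\label{c:stub}\\
\sum_{e}s_{he}&=\load_h(\hat x)+\sum_{i,j,\sigma}\sigma\,u_{ijh\sigma} &&\text{for all }h\in H,\label{c:load}\\
\sum_{h,e}s_{he}&=\sum_{h}\load_h(\hat x)+2\big(k+1-\size(\hat x)\big).\label{c:size}
\end{align}
Each $z$-variable occurs in two constraints~\eqref{c:stub}.
Each $u$-variable occurs once in~\eqref{c:stub} and once in~\eqref{c:load}.
Each $s$-variable occurs once in~\eqref{c:load} and once in~\eqref{c:size}.
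All coefficients are $\pm1$, so Theorem~\ref{thm:matching} applies.

\textit{Correctness.}
We first convert any feasible solution into a configuration $x''$ of size $k+1$ whose value is at least the objective value.

Since the $u$-variables are binary, two passes selected in the same layer of a strip have opposite signs at both ends.
So they are $q$ and $-q$.
By~\eqref{eq:line}, we have $\pi_{i2q}\le\pi_{i1q}$ and $\pi_{i1q}+\pi_{i1(-q)}\le0$ whenever these profits are defined.
Hence two opposite passes in one layer have non-positive total profit.
Setting their variables and the four corresponding $u$-variables to zero preserves feasibility and does not decrease the objective.

We may thus assume that a strip $i\notin E$ selects $p$ in its first layer and $q$ in its second, where each is a pass or zero.
Put $x''_i=x_i+p+q$, and write $\pi_{ij0}=0$.
Then
\[
F_i(x''_i)\ge F_i(x_i)+\pi_{i1p}+\pi_{i2q}.
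\]
This is an equality if $q=0$, and it is~\eqref{eq:mixed} otherwise.
In particular, $F_i(x''_i)$ is finite.
For $i\in E$, put $x''_i=\hat x_i$.

By~\eqref{c:stub} and~\eqref{c:load}, $\sum_es_{he}=\load_h(x'')$.
The weights are non-increasing, so $\sum_ew^h_es_{he}\le f_h(\load_h(x''))$.
Therefore $\Phi(x'')$ is at least the objective value.
Since every pass satisfies $2t=a+b$, we also have
\begin{equation}\label{eq:sizeload}
2\big(\size(x'')-\size(\hat x)\big)=\sum_h\big(\load_h(x'')-\load_h(\hat x)\big).
\end{equation}
Thus~\eqref{c:size} states exactly that $\size(x'')=k+1$.

Conversely, take $x'$ from Theorem~\ref{thm:augment}.
Guess its exceptional strips as $E$, with $\hat x_i=x'_i$ on $E$.
For $i\notin E$, select $q$ in the first layer if $x'_i-x_i=q$, and in both layers if $x'_i-x_i=2q$.
Define $u$ by~\eqref{c:stub}, and set $s_{he}=1$ exactly for $e\le\load_h(x')$.
Then~\eqref{c:load} holds, and~\eqref{c:size} follows from~\eqref{eq:sizeload} applied to $x'$.
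The objective value is $\Phi(x')=\opt(k+1)$.
So the best solution over all guesses converts into an optimal configuration.

\textit{Running time.}
There are at most $m$ strips and $2m$ junctions.
We solve $O(m^2)$ generalized matching programs, each with $O(m^2)$ variables and profits of polynomial encoding length.
\end{proof}

\subsection{Recognizing Interval Networks}\label{sec:recognize}

A set of candidates may contain exponentially many antichains, so even testing a single strip needs an argument.
Consider the bipartite graph that joins voters to the candidates they approve.
Three candidates form an \emph{asteroidal triple} if every two of them are joined by a path containing no supporter of the third.

\begin{theorem}[Tucker~\cite{Tuc72}]\label{thm:tucker}
A profile is CI if and only if it has no asteroidal triple of candidates.
\end{theorem}

\begin{lemma}\label{lem:test}
One can decide in polynomial time whether a given set $D\subseteq C$ is a strip.
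\end{lemma}
\begin{proof}
We first show how to test whether every antichain of a profile is CI.
For each three-element antichain $T$, consider the candidates whose sets of supporters are incomparable with those of all members of $T$.
Among them, keep one candidate for each inclusion-maximal set of supporters, and call the result $Y_T$.
Then $T\cup Y_T$ is an antichain.

Suppose that some antichain $X$ is not CI.
By Theorem~\ref{thm:tucker}, the profile restricted to $X$ has an asteroidal triple $T$.
On its three paths, replace each $c\in X\setminus T$ by some $d\in Y_T$ with $V_c\subseteq V_d$.
This gives walks through the same voters, so $T$ is asteroidal in $T\cup Y_T$.
It therefore suffices to test the $O(m^3)$ antichains $T\cup Y_T$.

Now let $D$ be non-empty with $|\partial D|\le2$ and ends $\ell,r$.
Build a profile on $D$ and two new candidates $\lambda,\rho$.
Its ballots are those of the inner voters of $D$, together with
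\[
(A_\ell\cap D)\cup\{\lambda\},\quad (A_r\cap D)\cup\{\rho\},\quad D\cup\{\lambda\},\quad D\cup\{\rho\},\quad \{\lambda\},\quad \{\rho\}.
\]
Containments between the sets of supporters of members of $D$ are unchanged.
Each of $\lambda,\rho$ is incomparable with all other candidates.
For a non-empty antichain $X\subseteq D$, the third and fourth ballots force $\lambda$ and $\rho$ to opposite extremes of any CI order of $X\cup\{\lambda,\rho\}$.
The first two ballots then express the prefix and suffix conditions.
So $D$ is a strip if and only if every antichain of the new profile is CI.
\end{proof}

Two candidates of $D$ are \emph{linked in $D$} if an inner voter of $D$ approves both.
The \emph{components} of $D$ are the components of this graph, and $D$ is \emph{connected} if it has just one.
Each component $K$ is itself connected and satisfies $\partial K\subseteq\partial D$.
In particular, the components of a strip are strips.

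The next lemma allows us to turn a cover by connected strips into a partition.

\begin{lemma}\label{lem:uncross}
Let $P$ and $Q$ be intersecting connected strips, neither containing the other, with $\partial(P\cup Q)\ne\emptyset$.
Then all components of $P\setminus Q$ are strips, or all components of $Q\setminus P$ are strips.
\end{lemma}
\begin{proof}
By connectivity, some inner voter of $P$ lies in $\partial Q$, and some inner voter of $Q$ lies in $\partial P$.
By symmetry, assume that some voter in $\partial(P\cup Q)$ approves a member of $Q$.
She lies in $\partial Q$ and is not inner for $P$.
Hence exactly one voter $h\in\partial Q$ is inner for $P$.
Name the ends $\ell,r$ of $P$ so that $r$ is inner for $Q$.

A voter in $\partial(P\setminus Q)$ either lies in $\partial P$, or is inner for $P$ and lies in $\partial Q$.
She is not $r$, because $A_r\subseteq Q$.
So every component $K$ of $P\setminus Q$ has $\partial K\subseteq\{\ell,h\}$.
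If $|K|=1$, then $K$ is a strip.
Assume that $|K|\ge2$, and let $X\subseteq K$ be an antichain.

The voter $r$ approves a member of $P\cap Q$.
Follow links in $P$ from this candidate to $P\setminus Q$.
The first linking voter who is not inner for $Q$ must be $h$.
Reading this walk backwards from $h$, we obtain a sequence
\[
h=v_0,\ e_1,\ v_1,\ \dots,\ e_s,\ v_s=r
\]
in which $e_j\in P\cap Q$ is approved by $v_{j-1}$ and $v_j$, and $v_1,\dots,v_s$ are inner for $Q$.
Take a shortest sequence with these properties.
Then each $v_j$ approves only its neighbors among $e_1,\dots,e_s$, so these candidates form an antichain.

Each $e_j$ has the supporter $v_j$, who approves nothing in $K$.
Since $K$ is connected and $|K|\ge2$, each member of $X$ has a supporter who approves nothing outside $K$.
Thus $X\cup\{e_1,\dots,e_s\}$ is an antichain in $P$.
Order it as in Definition~\ref{def:in}.
The suffix approved by $r$ is $\{e_s\}$.
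For $1\le j<s$, the interval approved by $v_j$ is $\{e_j,e_{j+1}\}$.
So the order consists of $X$ followed by $e_1,\dots,e_s$.
The interval approved by $h$ contains $e_1$, and hence meets $X$ in a suffix.
Also, $A_\ell$ meets $X$ in a prefix, and every ballot meets $X$ in an interval.
Therefore $K$ is a strip.
\end{proof}

\begin{theorem}\label{thm:recognize}
In polynomial time, one can find a partition of $C$ into strips or decide that the profile is not IN.
\end{theorem}
\begin{proof}
An IN profile has a partition into connected strips.
We may therefore treat the components of $C$ separately and assume that $C$ is connected.
A connected strip $D$ becomes a component of $C$ when the voters in $\partial D$ are deleted.
By trying all sets of at most two voters and applying Lemma~\ref{lem:test}, we list all $O(n^2m)$ connected strips.

Search for a listed strip $D_0$ such that the listed strips disjoint from $D_0$ cover $C\setminus D_0$.
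Any part of a partition into connected strips qualifies.
So if there is no such $D_0$, the profile is not IN.

Otherwise, start with this cover of $C\setminus D_0$, and repeat the following step while two members $P,Q$ intersect.
If one contains the other, delete the contained one.
If not, then $\partial(P\cup Q)\ne\emptyset$, because $C$ is connected and $P\cup Q$ misses $D_0$.
By Lemma~\ref{lem:uncross}, we can replace $P$ by the components of $P\setminus Q$, or $Q$ by the components of $Q\setminus P$.

Each step keeps a cover of $C\setminus D_0$ by connected strips disjoint from $D_0$, and decreases their total size.
After polynomially many steps they are disjoint.
Adding $D_0$ gives the partition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Find a partition into strips by Theorem~\ref{thm:recognize}, and compute the tables by Lemma~\ref{lem:table}.
The zero configuration is the only one of size $0$, so it is optimal.
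Apply Lemma~\ref{lem:step} $k$ times to obtain an optimal configuration $x$ of size $k$.
Return the union of the stored sets attaining the entries $F_i(x_i)$.
\end{proof}

The guessing argument of Sornat, Vassilevska Williams and Xu~\cite{SVX22} extends the result to nearly structured profiles.
It applies, for instance, when only a few candidates in a road network are supported across junctions.

\begin{corollary}
Given a set of $d$ candidates whose deletion leaves an IN profile, \gt{} can be solved in time $2^d$ times a polynomial in the input size.
\end{corollary}
\begin{proof}
Try each subset $S$ of these candidates with $0\le k-|S|\le m-d$.
Remove the first $|A_v\cap S|$ weights of each voter $v$, and fill the other $k-|S|$ seats using Theorem~\ref{thm:main}.
Return the best committee found.
\end{proof}

\section{Limits of the Approach}\label{sec:hard}

The standard linear relaxation, which is exact on LC~\cite{ALSV26}, cannot give Theorem~\ref{thm:main}.
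Let the voters and candidates be the vertices and edges of two disjoint triangles, and let $k=3$.
Giving weight $1/2$ to every candidate has fractional PAV score $6$.
The best committee has score $11/2$.

We next consider the two conditions on the ends of a strip.
If three boundary voters were allowed for singletons, the domain would contain all profiles with $\Delta_C=3$, on which PAV is NP-hard~\cite{AGG15,SFL16}.

Without the prefix and suffix condition, Theorem~\ref{thm:concave} would fail.
Take candidates $c,d_1,d_2,d_3$ and, for each $i$, two ballots $\{c,d_i\}$ and one ballot $\{d_i\}$.
The sets $\{d_1,c,d_2\}$ and $\{d_3\}$ are CI and share only one distinct ballot.
However, the optimal CC scores for $k=1,2,3$ are $6,7,9$.

Finally, Proposition~\ref{prop:examples}(iii) confines each set of supporters to one road.
Unless $\mathrm{P}=\mathrm{NP}$, connectivity alone is not enough, even for three roads meeting at one point.

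\begin{theorem}\label{thm:hard}
PAV is NP-hard on profiles whose voters are the vertices of a given tree with three leaves and in which every $V_c$ induces a subtree.
\end{theorem}
\begin{proof}
We reduce from \textsc{Numerical 3-Dimensional Matching}, which is strongly NP-complete~\cite{GJ79}.
We are given an integer $B$ in unary and multisets $N_1,N_2,N_3$, each containing $k$ numbers from $[B]$, with total sum $kB$.
The question is whether they can be arranged into $k$ triples, each with sum $B$ and one number from each multiset.

Create $k$ candidates for every triple $(n_1,n_2,n_3)$ of positive integers with sum $B$.
For $e\in[3]$ and $j\in[B]$, let $\tau_{ej}$ count the members of $N_e$ that are at least $j$.
Create a group of $2\tau_{ej}+1$ voters who approve the candidates with $n_e\ge j$.
Add a central voter who approves everyone.
Attach three paths to her, where path $e$ lists the groups $(e,1),\dots,(e,B)$ in this order.
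Every set of supporters is a subtree.

For a committee of size $k$, let $s_{ej}$ count its members with $n_e\ge j$.
Then $\sum_{e,j}s_{ej}=kB$.
Writing $f(s)=1+\frac12+\dots+\frac1s$, its PAV score is
\[
f(k)+2kB+\sum_{e,j}\big((2\tau_{ej}+1)f(s_{ej})-2s_{ej}\big).
\]
The increment $(2\tau+1)/s-2$ is positive for $1\le s\le\tau$ and negative for $s\ge\tau+1$.
So each summand has its unique maximum at $s_{ej}=\tau_{ej}$.
Take as the target score the value of the expression at these maxima.
A committee reaches it exactly when, for each $e$, the $e$-th coordinates of its members form the multiset $N_e$.
Such a committee exists if and only if the given instance is solvable.
\end{proof}

\section{Conclusion and Future Work}

We showed that Thiele rules can be computed in polynomial time on Interval Networks, a polynomially recognizable domain that contains both the linearly consistent profiles and those with at most two supporters per candidate.
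The proof combines discrete concavity inside strips with augmenting paths between them.

Two questions remain.
First, our algorithm solves $O(km^2)$ matching problems, and we do not know whether a single matching problem of polynomial size suffices.
Second, dropping the prefix and suffix condition destroys concavity, but our example does not show hardness.
It would be interesting to settle the complexity of PAV when the two boundary voters of each part may occupy arbitrary positions.

\end{document}
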